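# Training Gaussian-Initialized Deep Variational Circuits Past Every Minimum That Local Cooling Can Escape

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian initialization keeps the gradient of a deep variational circuit large at the first step, but this does not determine where training ends. We prove a guarantee on the end point. Our circuit has polynomial size, is independent of the Hamiltonian, and acts on the system together with a chain of ancillas. Its $m$ parameters are drawn with variance $1/m$ and trained by noisy gradient descent with weight decay. For every observable, local or global, polynomially many steps produce a state whose energy no local quantum channel can appreciably lower. Nothing is assumed about a spectral gap, the gradient at zero, or the loss landscape. Consequently, training approaches the ground energy density of every nearest-neighbor lattice Hamiltonian. It reaches the ground energy itself whenever local cooling can lower every higher energy at an inverse-polynomial rate. We also construct two-dimensional Hamiltonians with this property whose ground states are BQP-hard. Finding a local minimum under nearest-neighbor channels is therefore BQP-hard, and a problem-independent circuit finds one.

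## 1 Introduction

Variational quantum algorithms (VQAs) search for low-energy states by tuning the parameters of a quantum circuit. Two obstacles appear as the system grows. Deep random circuits have exponentially small gradients, a phenomenon called the barren plateau [2]. Shallow circuits can avoid the plateau, but typically have many poor local minima [3].

Zhang, Liu, Hsieh and Tao [1] proposed to keep the circuit deep and draw its parameters from a Gaussian whose variance is inversely proportional to the depth. They proved inverse-polynomial bounds on the initial gradient. For global observables their bound needs a large gradient at zero, and they left the removal of this condition open. They also argued, by analogy with wide neural networks, that sufficiently deep circuits should find good optima near the initial point.

This last expectation is what makes the initialization useful, and there are reasons to doubt it. The overparameterization theory behind it needs exponentially many parameters for a universal ansatz. Moreover, small-angle circuits often admit classical simulation [4, 5]. Angrisani et al. [6] ask whether training can lead from a classically tractable initialization to a classically intractable optimum.

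In this paper we analyze the whole training process. Since ground-state problems are QMA-hard, efficient convergence to the ground state cannot be expected for all Hamiltonians. We show instead that training continues for as long as some local channel can lower the energy. Our contributions are threefold:

- **A convergence theorem for arbitrary observables.** A Gaussian-initialized, Hamiltonian-independent circuit is trained in polynomial time to a local minimum under local channels (Theorem 4.1). The number of steps depends only polylogarithmically on the depth. The distance from the initial parameters tends to zero as the depth grows.
- **Hardness of these minima.** We construct BQP-hard nearest-neighbor Hamiltonians whose only local minimum under nearest-neighbor channels is the ground state (Theorem 4.3). Training finds this state, although the instance enters only through measured energies (Corollary 4.4).
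- **Global guarantees on lattices.** At polynomial cost, training reaches the ground energy per site of every nearest-neighbor lattice Hamiltonian up to $o(1)$ (Corollary 5.1). This includes gapless and frustrated models.

### 1.1 Related work

The bounds of [1] have been extended to other ansatzes, warm starts and shifted distributions [7, 8, 9]. These results concern gradients or variances at initialization.

Convergence results need further hypotheses. Some require a parameter count governed by the dimension of the dynamical Lie algebra or an invariant subspace [10, 11], or require local surjectivity [12]. Others follow a gapped path of Hamiltonians [13] or assume a Polyak–Łojasiewicz inequality [14]. Gassiat and Suciu [15] study gradient flow from a Brownian control, which is the infinite-depth form of Gaussian initialization, and prove convergence in the elliptic and step-two nilpotent cases. The trainable but classically hard models of [4, 16] build a hard computation into the model.

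The closest work is that of Chen, Huang, Preskill and Zhou [17]. They show that local minima under local unitaries are classically easy to find, whereas local minima under thermal perturbations are BQP-hard. Their perturbations involve evolution under the Hamiltonian for polynomial time, so they are not strictly local, and their algorithm simulates this dissipation directly. They suggest that perturbations using measurements or resets might also give benign landscapes. Theorem 4.3 confirms this for a BQP-hard family. Our certificate (2) adapts their negative gradient condition. Local dissipation was already known to be universal [18]. The additional property here is that it monotonically lowers the energy of a local Hamiltonian from every state.

Several ingredients are borrowed. Stability under local operations and passivity go back to [19, 20]. Lemma A.1 uses the coupling argument of Jin et al. [21]. Lemma A.3 is a robust discrete version of the constant speed of normal geodesics [22], which is also known for regularized residual networks [23]. The hard Hamiltonians use weighted history states on a planar layout [24, 25, 26], and their analysis is inspired by positive-commutator estimates [27].

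## 2 Notations and local stability

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm of a vector, and $\|\cdot\|$ for the operator norm. On a qubit, $\hat n=|1\rangle\langle1|$.

The system has $n$ qubits. Fix sets $\mathcal S=(S_1,\dots,S_M)$ that cover them, such as the edges of a lattice. An operator is *$\mathcal S$-local* if it is supported in one $S_j$. Put

$$K_0=3\sum_{j=1}^M4^{|S_j|},\qquad \mathcal D_A(H)=A^\dagger HA-\tfrac12\{A^\dagger A,H\}.$$

Thus $\mathrm{Tr}[\rho\,\mathcal D_A(H)]$ is the rate of energy change under the jump operator $A$.

A state $\rho$ is **$\epsilon$-stable** for $H$ if

$$\big|\mathrm{Tr}[\rho\, i[G,H]]\big|\le\epsilon\|G\|,\qquad \mathrm{Tr}[\rho\,\mathcal D_A(H)]\ge-\epsilon\|A\|^2 \tag{1}$$

for all $\mathcal S$-local Hermitian $G$ and all $\mathcal S$-local $A$. Summing over Kraus operators shows that no channel on $S_j$ can then lower the energy by more than $2^{|S_j|}\epsilon$. Conversely, if $\|H\|\le1$ and no such channel lowers the energy by more than $\epsilon$, then $\rho$ is $3\sqrt\epsilon$-stable. To see this, run a normalized generator for time $\sqrt\epsilon$ and apply Taylor's theorem.

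A **cooling certificate for energy $E$** is a finite list of $\mathcal S$-local Hermitian operators $G_s$ and $\mathcal S$-local operators $A_s$ such that

$$\mathcal L(H):=\sum_s i[G_s,H]+\sum_s\mathcal D_{A_s}(H)\ \preceq\ -(H-E). \tag{2}$$

Its *weight* is $\Omega=\sum_s\|G_s\|+\sum_s\|A_s\|^2$. By (1) and (2), every $\epsilon$-stable state has energy at most $E+\epsilon\Omega$.

## 3 Framework of the VQA

The observable is $H=\sum_P\alpha_PP$, where the $P$ are Pauli strings of any weight and $\sum_P|\alpha_P|\le1$. The input $\rho_{\rm in}$ is an arbitrary state of the system.

**Circuit.** Add a chain of $B>M$ ancillas in the state $|0\rangle$, called the *bath*. The generators $G_1,\dots,G_K$ are:

- $P$, $P\otimes X_j$ and $P\otimes Y_j$, for each $j\le M$ and each Pauli string $P$ on $S_j$, where $X_j,Y_j$ act on bath qubit $j$;
- $X_jX_{j+1}$ and $Y_jY_{j+1}$ on the bath, for $j<B$.

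Hence $K=K_0+2(B-1)$. The circuit has $L$ layers and $m=KL$ parameters:

$$V(\theta)=\prod_{\ell=L}^{1}\prod_{a=K}^{1}e^{-i\theta_{\ell,a}G_a}.$$

It belongs to the class treated in Theorem 4.2 of [1]. On a lattice, the bath can follow a snake through the sets $S_j$ and then continue outside the system. All gates are then geometrically local, and the circuit compiles into single-qubit rotations and a fixed pattern of Clifford gates.

**Loss.** A weak, slightly decreasing field acts on the bath:

$$O=H+\sum_{j=1}^B h\Big(2-\frac jB\Big)\hat n_j,\qquad f(\theta)=\mathrm{Tr}\big[O\,V(\theta)(\rho_{\rm in}\otimes|0^B\rangle\langle0^B|)V(\theta)^\dagger\big].$$

**Training.** Draw $\theta^{(0)}\sim\mathcal N(0,\gamma^2I)$ and iterate

$$\theta^{(t+1)}=\theta^{(t)}-\frac\eta L\big(\hat g_t+\xi_t\big)-\eta\lambda\big(\theta^{(t)}-\theta^{(0)}\big),\qquad \xi_t\sim\mathcal N(0,\sigma^2I). \tag{3}$$

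Here $\hat g_t$ estimates $\nabla f(\theta^{(t)})$ from finitely many measurements, using the shift rule $\partial_if(\theta)=f(\theta+\frac\pi4e_i)-f(\theta-\frac\pi4e_i)$. Gaussian gradient noise also appears in the experiments of [1]. The last term of (3) is weight decay centered at the initial point.

## 4 Theoretical results about trained VQAs

Section 4.1 describes the states that training reaches. Section 4.2 shows that reaching them is as hard as quantum computation.

### 4.1 Convergence for arbitrary observables

**Theorem 4.1.** *Let $0<\epsilon<1$ and $h=\epsilon/8$. There are $B,\ \lambda^{-1},\ \eta^{-1},\ L_0\le\mathrm{poly}(K_0,1/\epsilon)$, and for each $L\ge L_0$ there are $T,\ \sigma^{-1}\le\mathrm{poly}(K_0,1/\epsilon,\log L)$, such that the following holds for all $H$, all $\rho_{\rm in}$ and all $\gamma^2\le1/m$.*

*Run (3) with $L\cdot\mathrm{poly}(K_0,1/\epsilon,\log L)$ measurements per partial derivative. Choose $t$ uniformly from $\{0,\dots,T-1\}$. With probability at least $1-\epsilon$, the system state prepared by $V(\theta^{(t)})$ is $\epsilon$-stable for $H$, and*

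$$|\theta^{(t)}-\theta^{(0)}|^2\le \mathrm{poly}(K_0,1/\epsilon)/L .$$

The proof is in Appendix B. No condition on the gradient at zero is needed, even for global observables. For $\gamma^2=1/m$, the initial parameter vector has length about one, while the displacement vanishes as $L\to\infty$. This makes precise, for the present circuit, the expectation in [1] that good optima lie near the initial point.

The proof has three steps. First, noisy descent finds an approximate second-order stationary point of the regularized loss. Second, at such a point the trained rotations have nearly constant speed near the end of the circuit. The last layers are therefore nearly idle, and derivatives in these layers test local perturbations of the output state. Third, the small initial variance leaves the bath with little energy, and stationarity forces the bath qubits next to the system to be almost pure. Coupling the system to a pure qubit has the same second-order effect as a jump operator.

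**Corollary 4.2.** *If $H$ has a cooling certificate for energy $E$ of weight at most $\Omega$, where $\Omega\ge1$, then training reaches system energy at most $E+\epsilon$ with probability at least $1-\epsilon$. The total cost is $\mathrm{poly}(K_0,\Omega,1/\epsilon)$.*

This follows from Theorem 4.1 with accuracy $\epsilon/\Omega$ and $L=L_0$. The certificate only has to exist. The algorithm uses nothing about it except the bound $\Omega$.

### 4.2 Classically hard ground states

**Theorem 4.3.** *From a quantum circuit $C$ with acceptance probability $p_C$, one can efficiently construct a Hamiltonian $H_C\succeq0$ of polynomial norm on a square grid with $\mathrm{poly}(|C|)$ cells. Each cell has seven qubits, and $H_C$ has nearest-neighbor interactions. With $\mathcal S$ the pairs of adjacent cells:*

1. *$H_C$ has a unique ground state $|g\rangle$, with energy zero and gap at least $1/\mathrm{poly}(|C|)$.*
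2. *One qubit satisfies $\langle g|\hat n_{\rm out}|g\rangle=b\,p_C$, for a known $b\ge1/\mathrm{poly}(|C|)$.*
3. *$H_C$ has a cooling certificate for energy zero, of weight $\mathrm{poly}(|C|)$.*

The proof is in Appendix C. For a suitable inverse-polynomial $\epsilon$, every $\epsilon$-stable state is close enough to $|g\rangle$ to reveal $p_C$. Estimating a single-qubit observable in any such local minimum is therefore BQP-hard.

**Corollary 4.4.** *There is a geometrically local circuit, depending only on the grid and on $\epsilon$, that (3) trains to fidelity $1-\epsilon$ with the ground state of every $H_C$ on that grid. The success probability is at least $1-\epsilon$, and the cost is $\mathrm{poly}(|C|,1/\epsilon)$. Estimating a single-qubit expectation after training, averaged over the training randomness, to inverse-polynomial accuracy is promise-BQP-complete.*

Indeed, divide $H_C$ by a polynomial bound on the $\ell_1$ norm of its Pauli coefficients, which preserves (2). Corollary 4.2 and the gap give the fidelity, and item 2 gives hardness. Membership holds because training is a polynomial-time quantum algorithm. Since the initial circuit may be an arbitrarily small perturbation of the identity, this also answers the question of [6] with an ansatz that contains no information about the instance.

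## 5 Examples

### 5.1 Heisenberg model and other lattice Hamiltonians

Let $H=\sum_eH_e$ be a nearest-neighbor Hamiltonian on a box of $n$ qubits in $\mathbb Z^d$, with ground energy $E_0$. Assume that each $H_e$ has Pauli $\ell_1$ norm at most one. Up to scaling, this includes the Heisenberg chain studied in [1]. Let $\mathcal S$ consist of all cubes of side $r$, intersected with the box.

**Corollary 5.1.** *With probability at least $0.99$, training reaches energy at most $E_0+7dn/r$, at cost $\mathrm{poly}(n,2^{r^d})$.*

*Proof.* Partition the box into blocks of side at most $r$, cutting $c\le dn/r$ edges. Let $H_b$ be the part of $H$ inside block $b$, with ground state $|g_b\rangle$ and ground energy $E_b$. Use the jumps $|g_b\rangle\langle z|$, where $z$ runs over a basis of the block. Their total weight is at most $n2^{r^d}$.

The jumps of block $b$ map an observable $X$ to $\langle g_b|X|g_b\rangle-X$. Each cut edge touches two blocks, so

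$$\mathcal L(H)\preceq\sum_b(E_b-H_b)+4c\preceq-(H-E_0-6c).$$

The last step uses $\|H-\sum_bH_b\|\le c$ twice. Now apply Corollary 4.2 to $H/(dn)$ with accuracy $\min\{0.01,1/r\}$. ∎

For $r=\lfloor(\log n)^{1/d}\rfloor$, the cost is polynomial and the error per site vanishes. Classical algorithms also attain this accuracy [28]. The new point is that gradient training of an entangling circuit attains it for every $H$.

### 5.2 States of shallow circuits

Let $H=U(\sum_i\hat n_i)U^\dagger$, where $U$ is a one-dimensional circuit of depth $O(\log n)$. Shallow ansatzes encounter traps on tasks of this type [3]. Let $\mathcal S$ consist of all intervals as wide as a light cone of $U$. The jumps $U|0\rangle\langle1|_iU^\dagger$ give $\mathcal L(H)=-H$ with weight $n$. Training therefore prepares $U|0^n\rangle$ to any inverse-polynomial infidelity in polynomial time.

## 6 Conclusions

We have shown that training a Gaussian-initialized deep circuit of polynomial size reaches a state that local channels cannot appreciably improve. This gives global convergence whenever a cooling certificate exists, including for a BQP-hard family.

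The result has limits. It uses ancillas, weight decay and a richer layer than the $R_YR_X\mathrm{CZ}$ block of [1]. It controls the system energy at a random iterate and does not assert that the bath energy is minimized. Gates are assumed ideal, and the polynomials have high degree. Whether the ancillas or the weight decay can be removed remains open.

## Appendix

Appendix A proves four lemmas. Appendices B and C prove Theorems 4.1 and 4.3.

## A Technical lemmas

Let $\Lambda=1+2hB$, so that $\|O\|\le\Lambda$. Number the gates $i=1,\dots,m$ in order of application, and write $G_i$ for the generator of gate $i$. Let $R_i$ be the product of the gates after gate $i$, and let $\rho$ be the output state of system and bath. Put

$$\tilde G_i=R_iG_iR_i^\dagger,\qquad\varphi(X)=\mathrm{Tr}[\rho\,i[X,O]].$$

Then $|\varphi(X)|\le2\Lambda\|X\|$, and differentiation gives

$$\partial_if=\varphi(\tilde G_i),\qquad \partial_i\partial_jf=-\mathrm{Tr}\big[\rho\,[\tilde G_i,[\tilde G_j,O]]\big]\quad(i\le j). \tag{4}$$

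Likewise, each partial derivative of order $k$ is the expectation of $k$ nested commutators and is bounded by $2^k\Lambda$.

Assume $0<\lambda\le1$, and rescale by

$$x=\sqrt L(\theta-\theta^{(0)}),\qquad F(x)=f(\theta)+\tfrac\lambda2|x|^2\ \ge-1.$$

Since $\|v\|_1\le\sqrt{KL}\,|v|$, the gradient of $F$ is $\beta$-Lipschitz and its Hessian is $\kappa$-Lipschitz, with $\beta=4K\Lambda+1$ and $\kappa=8K^{3/2}\Lambda$. Neither constant depends on $L$. Iteration (3) becomes

$$x_{t+1}=x_t-\eta\big(\nabla F(x_t)+z_t+u_t\big),\qquad x_0=0, \tag{5}$$

where $u_t\sim\mathcal N(0,\frac{r^2}mI)$ with $r^2=K\sigma^2$, and $z_t=(\hat g_t-\nabla f)/\sqrt L$. The error $z_t$ is drawn from a law depending on the current parameters, independently of $u_t$.

**Lemma A.1.** *Let $\eta=1/\beta$ and suppose $\mathbb EF(0)\le2$. There are $J,T,r^{-1}\le\mathrm{poly}(\beta,\kappa,1/\lambda,1/\epsilon,\log m)$ with the following property. If always $|z_t|\le r/(8J\sqrt m)$, then for uniform $t<T$, with probability at least $1-\epsilon/2$,*

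$$F(x_t)+1\le20/\epsilon,\qquad|\nabla F(x_t)|\le\lambda,\qquad\nabla^2F(x_t)\succeq-\lambda I. \tag{6}$$

*Proof.* Set

$$D=\frac1{6\eta\kappa J},\quad a=\min\Big\{\eta\lambda^2,\frac{D^2}{2\eta(J+1)}\Big\},\quad r^2=\frac{\epsilon a}{352\,\eta(J+1)},\quad T=\Big\lceil\frac1{\eta r^2}\Big\rceil.$$

Choose $J$ so that $(1+\eta\lambda)^J>4D\sqrt m/(\eta r)$. The right side grows only polynomially in $J$, so $J=O(\frac\beta\lambda\log\frac{m\beta\kappa}{\lambda\epsilon})$ suffices. Note that $T\ge J$ and $T\eta r^2\le2$.

Smoothness gives

$$F(x_{t+1})\le F(x_t)-\tfrac\eta2|\nabla F(x_t)|^2+\tfrac\eta2|z_t+u_t|^2,$$

and $\mathbb E|z_t+u_t|^2\le2r^2$. Hence $\mathbb E[F(x_t)+1]\le5$ for $t<T$. By Markov's inequality, the first condition in (6) fails with probability at most $\epsilon/4$. With $A_t=\eta(|\nabla F(x_t)|^2+|z_t+u_t|^2)$, summing the descent inequality also gives

$$\sum_{t<2T}\mathbb EA_t\le6+8T\eta r^2\le22. \tag{7}$$

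Call $x_t$ *bad* if it violates the second or third condition in (6). We claim that, conditional on $F$ and a bad $x_t$, the sum $\sum_{s=t}^{t+J}A_s$ exceeds $a$ with probability at least $1/4$. This is immediate if $|\nabla F(x_t)|>\lambda$.

Otherwise, shift time so that $t=0$. Let $v$ be a unit eigenvector for the least eigenvalue of $\mathcal H=\nabla^2F(x_0)$. Then $(I-\eta\mathcal H)v=\mu v$, where $\mu=\|I-\eta\mathcal H\|\ge1+\eta\lambda$. Couple two runs that share $z_0$ and all $u_s$ with $s\ge1$, but have opposite components of $u_0$ along $v$. Their difference $y_s$ has $y_1$ parallel to $v$, and $|y_1|\ge\eta r/\sqrt m$ with probability at least $1/2$.

Suppose this event occurs and both runs satisfy $\sum_{s\le J}A_s\le a$. Since $|x_{s+1}-x_s|^2\le2\eta A_s$, both runs stay within distance $D$ of $x_0$ up to time $J+1$. Therefore

$$y_{s+1}=(I-\eta\mathcal H)y_s+b_s,\qquad |b_s|\le\frac{|y_s|}{6J}+\frac{|y_1|}{4J}.$$

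Induction gives $|y_{s+1}-\mu^sy_1|\le\sum_{k=1}^s\mu^{s-k}|b_k|\le\frac12\mu^s|y_1|$ for $s\le J$. Thus $|y_{J+1}|\ge\frac12\mu^J|y_1|>2D$, a contradiction. The two runs have the same law, which proves the claim.

By the claim and (7), $\frac a4\sum_{t<T}\Pr[x_t\text{ is bad}]\le22(J+1)$. A uniform iterate is therefore bad with probability at most $\epsilon/4$. ∎

Let $Q_i$ denote the product $R_i$ evaluated at $\theta^{(0)}$.

**Lemma A.2.** *Suppose a final segment of the circuit has total initial variance at most $v\le\epsilon/8$. Put $u=6+\ln(2^{n+B+4}/\epsilon)$. With probability at least $1-\epsilon/4$, all gates $i$ in this segment satisfy*

$$\|Q_i-I\|\le(u+1)\sqrt{8v/\epsilon}.$$

*Proof.* Let $s^2$ be the sum of the squared initial angles in the segment. With probability at least $1-\epsilon/8$, we have $s^2\le8v/\epsilon\le1$. Telescoping gives

$$Q_k-I=\sum_{j>k}(\cos\theta^{(0)}_j-1)Q_j-i\sum_{j>k}\sin\theta^{(0)}_j\,Q_jG_j.$$

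The first sum has norm at most $s^2/2$. Condition on the absolute values of the angles and reveal their signs from the last gate backwards. The second sum is then a matrix martingale. Its increments have norm at most $s$, and its row and column predictable quadratic variations have norm at most $s^2$.

For such a martingale of $d\times d$ matrices, Freedman's inequality [29, Corollary 1.3] bounds the probability that its norm ever reaches $us$ by $2d\exp(-u^2/(2+2u/3))$. For $d=2^{n+B}$ and $u\ge6$, this is at most $2de^{-u}\le\epsilon/8$. ∎

The next lemma is the main step. It shows that training cannot concentrate large rotations in the last layers.

**Lemma A.3.** *Let $\Gamma\ge1$ and $0<\zeta<1$, and put*

$$\omega=2^{11}K^2\Gamma/\zeta^4,\qquad\tau=\lambda L,\qquad W=\lceil\omega\tau\rceil,\qquad w=\lceil\tau/\zeta\rceil.$$

*There is $c_0=1/\mathrm{poly}(K,\Lambda,\Gamma,1/\zeta)$ such that the following holds when $\lambda,\nu,1/\tau\le c_0$. Suppose that $\|Q_i-I\|\le\nu$ throughout the last $2W$ layers, that $F(x)+1\le\Gamma$, and that $|\nabla F(x)|\le\lambda$. Then $|\varphi(G_a)|\le\zeta$ for all $a$, and $\|\tilde G_i-G_i\|\le\zeta$ throughout the last $w$ layers.*

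*Proof.* Take $c_0\le1/(4\omega)$, so that $\tau\ge1$ and $2W\le4\omega\tau\le L$. Unless stated otherwise, sums run over the last $2W$ layers.

*Separating the initial angles.* Write $\delta=\theta-\theta^{(0)}$ and $d_\ell=\|\delta_\ell\|_1$, where $\delta_\ell\in\mathbb R^K$ is the part in layer $\ell$. Since $f\ge-1$, we have $\frac\tau2|\delta|^2\le\Gamma$. Hence

$$\sum_\ell d_\ell^2\le2K\Gamma/\tau,\qquad\sum_\ell d_\ell\le\sqrt{8K\Gamma\omega}. \tag{8}$$

Put $\hat G_j=Q_jG_jQ_j^\dagger$, so that $\|\hat G_j-G_j\|\le2\nu$. Then $R_j=D_jQ_j$, where $D_m=I$ and $D_{j-1}=D_je^{-i\delta_j\hat G_j}$. In particular $\tilde G_j=D_j\hat G_jD_j^\dagger$. Define $y_\ell\in\mathbb R^K$ by

$$y_{\ell,a}=\varphi(D_{K\ell}G_aD_{K\ell}^\dagger).$$

By (4), the gradient $g_\ell$ of $f$ in layer $\ell$ satisfies $\|g_\ell-y_\ell\|_1\le4K\Lambda(\nu+d_\ell)$.

*Using stationarity.* The vectors $e_\ell=g_\ell+\tau\delta_\ell$ satisfy $\sum|e_\ell|^2\le L|\nabla F|^2\le L\lambda^2$. Cauchy–Schwarz gives $\sum|e_\ell|\le2\tau\sqrt{\omega\lambda}$. Thus $r_\ell=\|\delta_\ell+y_\ell/\tau\|_1$ satisfies

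$$\sum_\ell r_\ell\le2\sqrt{K\omega\lambda}+4K\Lambda\big(4\omega\nu+\sqrt{8K\Gamma\omega}/\tau\big). \tag{9}$$

Let

$$\chi=4\Lambda\sqrt K\sum_\ell(r_\ell+2\nu d_\ell+d_\ell^2).$$

By (8) and (9), $\chi\le\mathrm{poly}(K,\Lambda,\Gamma,\omega)(\sqrt\lambda+\nu+1/\tau)$. Choose $c_0$ so that $\chi\le\zeta^2/(64\sqrt K)$ and $\nu\le\zeta/4$.

*The length of $y_\ell$ can barely increase.* Write $D_{K(\ell-1)}=D_{K\ell}E$ and $Y=\sum_ay_{\ell,a}G_a$, so that $\|Y\|\le\sqrt K|y_\ell|$. Expanding in the angles of layer $\ell$ and replacing $\hat G$ by $G$ gives

$$\Big\|EYE^\dagger-Y+i\Big[\sum_a\delta_{\ell,a}G_a,Y\Big]\Big\|\le(4\nu d_\ell+2d_\ell^2)\|Y\|.$$

Adding $Y/\tau$ to the first entry of the commutator does not change it. Its norm is therefore at most $2r_\ell\|Y\|$. It follows that

$$\langle y_\ell,y_\ell-y_{\ell-1}\rangle=\varphi\big(D_{K\ell}(Y-EYE^\dagger)D_{K\ell}^\dagger\big)\le4\Lambda\sqrt K\,|y_\ell|\,(r_\ell+2\nu d_\ell+d_\ell^2).$$

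The left side is at least $|y_\ell|(|y_\ell|-|y_{\ell-1}|)$. Hence $|y_\ell|\le|y_{\ell'}|+\chi$ whenever $\ell'\le\ell$ lie in the last $2W$ layers.

*Conclusion.* We have $|y_{\ell'}|\le\tau(d_{\ell'}+r_{\ell'})$. Average over the first $W$ of these layers. For every $\ell$ in the last $W$ layers, this gives

$$|y_\ell|\le\sqrt{8K\Gamma/\omega}+2\chi\le\frac{3\zeta^2}{32\sqrt K}.$$

The case $\ell=L$ proves the first claim. Also $d_\ell\le r_\ell+\sqrt K|y_\ell|/\tau$ and $w\le\min\{W,2\tau/\zeta\}$, so

$$\sum_{\ell>L-w}d_\ell\le\chi+3\zeta/16\le\zeta/4.$$

In the last $w$ layers we therefore have $\|D_i-I\|\le\zeta/4$, and $\|\tilde G_i-G_i\|\le2\nu+\zeta/2\le\zeta$. ∎

**Lemma A.4.** *Assume the hypotheses of Lemma A.3, and also $\nabla^2F(x)\succeq-\lambda I$. Then each $C=\sum_ac_aG_a$ with $c\in\mathbb R^K$ satisfies*

$$\mathrm{Tr}[\rho\,\mathcal D_C(O)]\ge-9\Lambda\zeta\|c\|_1^2.$$

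*Proof.* Let the direction $v$ equal $c/w$ in each of the last $w$ layers and zero elsewhere. The Hessian assumption gives

$$\partial_v^2f\ge-2\lambda L|v|^2=-2\tau|c|^2/w\ge-2\zeta\|c\|_1^2.$$

Now expand $\partial_v^2f$ using (4). Replacing every $\tilde G_i$ by $G_i$ changes the result by at most $8\Lambda\zeta\|c\|_1^2$. After this replacement, each ordered pair of distinct layers contributes $-w^{-2}\mathrm{Tr}[\rho[C,[C,O]]]$. Each of the $w$ pairs of equal layers differs from that value by at most $8\Lambda\|c\|_1^2/w^2$.

Since $1/w\le\zeta$, we obtain $-\mathrm{Tr}[\rho[C,[C,O]]]\ge-18\Lambda\zeta\|c\|_1^2$. Finally, $\mathcal D_C(O)=-\frac12[C,[C,O]]$ for Hermitian $C$. ∎

## B Proof of Theorem 4.1

**Parameters.** Set, in this order,

$$h=\frac\epsilon8,\qquad\Gamma=\frac{20}\epsilon,\qquad B=M+\Big\lceil\frac{16\Gamma}{h\epsilon}\Big\rceil,\qquad\zeta=\frac{h\epsilon}{100\Lambda B^2K}.$$

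These determine $\omega$ and $c_0$ in Lemma A.3, independently of $\lambda$ and $L$. The last $2W$ layers have total initial variance at most $2WK/m\le4\omega\lambda$. Choose an inverse-polynomial $\lambda\le c_0$ so small that Lemma A.2 applies and gives a bound $\nu\le c_0$. Put $L_0=\lceil1/(c_0\lambda)\rceil$. Take $\eta$, $T$ and $\sigma=r/\sqrt K$ from Lemma A.1.

**Reaching a stationary point.** Averaged over its initial angle, a gate applies its Pauli generator with probability $\mathbb E\sin^2\theta\le\gamma^2$ and otherwise does nothing. Each generator flips at most two bath qubits. The expected initial number of bath excitations is therefore at most $2m\gamma^2\le2$. Hence $\mathbb EF(0)\le1+4h\le2$.

The condition on $z_t$ in Lemma A.1 holds if each partial derivative has error at most $r/(8JK\sqrt L)$. Measuring a Pauli term of $O$, sampled in proportion to its absolute coefficient, gives an unbiased estimator bounded by $\Lambda$. By Hoeffding's inequality, the stated number of measurements makes all $mT$ estimates this accurate except with probability $\epsilon/4$. For the analysis, replace $z_t$ by zero whenever it is too large. This changes the run with probability at most $\epsilon/4$.

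By Lemmas A.1 and A.2, the chosen iterate satisfies the hypotheses of Lemmas A.3 and A.4 with probability at least $1-\epsilon$. Assume this from now on, and write $\langle\cdot\rangle$ for expectations in its output state. The distance bound follows from $|\theta-\theta^{(0)}|^2\le2\Gamma/(\lambda L)$.

**The bath is cold next to the system.** For $C=\frac12(X_jX_{j+1}+Y_jY_{j+1})$, we have

$$\mathcal D_C(O)=-\frac hB(\hat n_j-\hat n_{j+1}).$$

Lemma A.4 gives $\langle\hat n_j\rangle\le\langle\hat n_{j+1}\rangle+9\Lambda\zeta B/h$. Moreover, $h\sum_j\langle\hat n_j\rangle\le f+1\le\Gamma$. Some bath qubit beyond position $M$ therefore has occupation at most $\Gamma/(h(B-M))\le\epsilon/16$. Chaining the inequalities yields

$$\langle\hat n_j\rangle\le\frac\epsilon{16}+\frac{9\Lambda\zeta B^2}h\le\frac\epsilon{16}+0.09\,\epsilon\qquad(j\le M). \tag{10}$$

**Stability.** Let $A=\sum_Pa_PP$ act on $S_j$, with $\|A\|\le1$. Then $\sum_P|a_P|^2\le1$. Take

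$$C=A\otimes|1\rangle\langle0|_j+A^\dagger\otimes|0\rangle\langle1|_j=\sum_PP\otimes(\mathrm{Re}\,a_P\,X_j+\mathrm{Im}\,a_P\,Y_j).$$

Its coefficients satisfy $\|c\|_1^2\le2\cdot4^{|S_j|}\le K$. With $h_j=h(2-j/B)$, direct multiplication gives

$$\mathcal D_C(O)=\big(\mathcal D_A(H)+h_jA^\dagger A\big)\otimes(1-\hat n_j)+\big(\mathcal D_{A^\dagger}(H)-h_jAA^\dagger\big)\otimes\hat n_j.$$

Both $\mathcal D_A(H)$ and $\mathcal D_{A^\dagger}(H)$ have norm at most $2$. Hence $\mathcal D_C(O)\preceq\mathcal D_A(H)+4\hat n_j+2h$. Lemma A.4 and (10) now imply

$$\langle\mathcal D_A(H)\rangle\ge-9\Lambda\zeta K-\frac\epsilon4-0.36\,\epsilon-\frac\epsilon4\ge-\epsilon.$$

Finally, let $G$ be Hermitian on $S_j$ with $\|G\|\le1$. Its Pauli coefficients have $\ell_1$ norm at most $K$. Lemma A.3 gives $|\langle i[G,H]\rangle|=|\varphi(G)|\le K\zeta\le\epsilon$. This proves (1). ∎

## C Proof of Theorem 4.3

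We use a clock that runs the computation and then undoes it. The certificate moves amplitude along the clock at increasing speed. This fixes the ground state, but stretches every disturbance and so lowers its energy. One jump absorbs disturbances at the end of the clock, and further jumps repair the input and the clock.

**Layout.** We may assume that $C$ acts on $|0\cdots0\rangle$ with nearest-neighbor gates on a line. Use one row per qubit, one column per gate, and a final column without a gate. Order the cells along a snake, column by column. Each cell holds one data qubit and three tape registers with alphabet $\{0,1,\rightarrow,\leftarrow\}$, for seven qubits in total.

Number the registers $1,\dots,R$ along the snake, and assign a unitary $U_s$ to each. The three unitaries of a cell are:

1. the identity;
2. a swap of its data qubit with that of its left neighbor, or the identity in the first column;
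3. the gate of this column, if the gate acts on this cell and the preceding one, and otherwise the identity.

Then $U_R\cdots U_1$ carries out $C$ and leaves the output in the last column. No data qubit is touched before the first register of its cell.

Let $N=2R$. The *legal* tape strings are

$$c_0=0^R,\qquad c_s=1^{s-1}{\rightarrow}\,0^{R-s},\qquad c_{N+1-s}=1^{s-1}{\leftarrow}\,0^{R-s}\qquad(1\le s\le R).$$

Define the transitions

$$\Phi_0=|{\rightarrow}\rangle\langle0|_1,\qquad\Phi_R=|{\leftarrow}\rangle\langle{\rightarrow}|_R,\qquad\Phi_N=|0\rangle\langle{\leftarrow}|_1,$$

and, for $1\le s<R$,

$$\Phi_s=|1{\rightarrow}\rangle\langle{\rightarrow}0|_{s,s+1}\otimes U_{s+1},\qquad\Phi_{N-s}=|{\leftarrow}0\rangle\langle1{\leftarrow}|_{s,s+1}\otimes U_{s+1}^\dagger.$$

Each acts on at most two adjacent cells. On legal strings, $\Phi_s$ only maps $c_s$ to $c_{s+1}$, with indices modulo $N+1$, and $\Phi_s^\dagger$ only reverses this move. Thus both preserve the legal subspace and its orthogonal complement.

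Put $W_0=I$ and $W_s=W_{N+1-s}=U_s\cdots U_1$ for $1\le s\le R$. Note that $W_N=I$. Set $Q=100N^2$ and $q_s=1+Qs$ for $0\le s\le N$. Write a legal vector as

$$\psi=\sum_{s=0}^Nq_s^{-1/2}\,|c_s\rangle\otimes W_sy_s,$$

with data vectors $y_s$. Define

$$\Delta_s=y_{s+1}-y_s,\qquad e=\sum_{s=0}^{N-1}|\Delta_s|^2,\qquad u=y_N-y_0.$$

Each of $|u|$, $|y_s-y_0|$ and $\sum_s|\Delta_s|$ is at most $\sqrt{Ne}$.

**Hamiltonian.** Let

$$E_s=\sqrt{q_{s+1}}\,\Phi_s^\dagger-\sqrt{q_s}\,\Phi_s^\dagger\Phi_s,\qquad H_{\rm prop}=\sum_{s=0}^{N-1}E_s^\dagger E_s.$$

Then $E_s\psi=|c_s\rangle\otimes W_s\Delta_s$, so $\langle\psi|H_{\rm prop}|\psi\rangle=e$.

For cell $j$, let $A_j$ apply $|0\rangle\langle0|$ to its first register and $|0\rangle\langle1|$ to its data qubit. Put $\Pi_j=A_j^\dagger A_j$. Let $I_j$ be the set of times at which that register is $0$. This set consists of an initial interval containing time $0$ and a possibly empty final interval. At these times $W_s$ does not touch data qubit $j$, so

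$$\langle\Pi_j\rangle=\sum_{s\in I_j}q_s^{-1}|\hat n_jy_s|^2\ge|\hat n_jy_0|^2. \tag{11}$$

Here $\hat n_j$ acts on the data qubit, and expectations are taken in $\psi$. Set

$$H_0=H_{\rm prop}+16\sum_j\Pi_j,\qquad \|H_0\|\le b_0:=4Nq_N+16R.$$

A string has a *violation* at $s<R$ if its registers $s,s+1$ read $(1,0)$, or read $(a,a')$ with $a\ne1$ and $a'\ne0$. It has a violation at $R$ if its last register is $1$. The strings without violations are exactly the legal ones. Let $H_{\rm leg}$ charge energy $R+1-s$ for a violation at $s$, and define

$$H_C=H_0+(20Rb_0+1)H_{\rm leg}.$$

**Items 1 and 2.** On the illegal subspace, $H_C\succeq1$. A legal vector has zero energy exactly when all $y_s$ equal the same multiple of $|0\cdots0\rangle$. This defines $|g\rangle$.

Let $y_*$ be the projection of $y_0$ onto $|0\cdots0\rangle$. By (11), $|y_0-y_*|^2\le\sum_j\langle\Pi_j\rangle$. The squared distance from $\psi$ to the ground space is therefore at most

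$$\sum_sq_s^{-1}|y_s-y_*|^2\le2(N+1)\Big(Ne+\sum_j\langle\Pi_j\rangle\Big)\le4N^2\langle H_0\rangle.$$

So the gap is at least $1/(4N^2)$.

In $|g\rangle$, the output qubit in the last column is $0$ except during a known interval of times containing $R$. During that interval it holds the output of $C$. The interval has weight $b\ge1/((N+1)q_N)$, which proves item 2.

**Item 3 on the legal subspace.** With indices modulo $N+1$, define

$$G=i\sum_{s=0}^N\sqrt{q_sq_{s+1}}\,(\Phi_s-\Phi_s^\dagger),\qquad A=\sqrt2\big(\sqrt{q_N}\,\Phi_N-\Phi_N\Phi_N^\dagger\big).$$

Let $\mathcal M=i[G,\cdot]+\mathcal D_A$ and $\mathcal L_0=\mathcal M+\sum_j\mathcal D_{A_j}$. Put $\dot\psi=(-iG-\frac12A^\dagger A)\psi$. For Hermitian $X$,

$$\langle\mathcal M(X)\rangle=2\,\mathrm{Re}\langle\psi|X|\dot\psi\rangle+\langle A\psi|X|A\psi\rangle.$$

We have $A\psi=\sqrt2\,|c_0\rangle\otimes u$. The vector $-iG\psi$ has coordinates $q_s(y_{s-1}-y_{s+1})$. The vector $\frac12A^\dagger A\psi$ has coordinate $-u$ at time $0$ and $q_Nu$ at time $N$. The coordinates of $\dot\psi$ are therefore

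$$\dot y_0=2u-\Delta_0,\qquad\dot y_s=-q_s(\Delta_{s-1}+\Delta_s)\ \ (0<s<N),\qquad\dot y_N=-q_N\Delta_{N-1}. \tag{12}$$

Sum by parts, using $\mathrm{Re}\langle\Delta_{s-1}-\Delta_s,\Delta_{s-1}+\Delta_s\rangle=|\Delta_{s-1}|^2-|\Delta_s|^2$. This gives

$$\begin{aligned}\langle\mathcal M(H_{\rm prop})\rangle&=2\,\mathrm{Re}\sum_{s<N}\langle\Delta_s,\dot y_{s+1}-\dot y_s\rangle+2|u|^2\\&=-2\sum_{s<N}(q_{s+1}-q_s)|\Delta_s|^2-4\,\mathrm{Re}\langle\Delta_0,u\rangle+2|u|^2\\&\le(-2Q+6N)\,e.\end{aligned} \tag{13}$$

Next fix a cell $j$ and put $v_s=\hat n_jy_s$, so that $|v_s|\le|v_0|+\sqrt{Ne}$. By (12), $\sum_sq_s^{-1}|\dot y_s|\le4\sqrt{Ne}$. Using (11), we obtain

$$\langle\mathcal M(\Pi_j)\rangle\le8\big(|v_0|+\sqrt{Ne}\big)\sqrt{Ne}+2Ne\le\tfrac14\langle\Pi_j\rangle+74Ne. \tag{14}$$

Let $\chi_s$ be the indicator of $I_j$. The contribution of the edge $(s,s+1)$ to $\langle\mathcal D_{A_j}(H_{\rm prop})\rangle$ is

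$$|\chi_{s+1}v_{s+1}-\chi_sv_s|^2-\mathrm{Re}\langle v_{s+1}-v_s,\ \chi_{s+1}v_{s+1}-\chi_sv_s\rangle.$$

It vanishes if $\chi_s=\chi_{s+1}$, and otherwise equals $\mathrm{Re}\langle v_s,v_{s+1}\rangle$. The second case occurs at most twice. Hence

$$\langle\mathcal D_{A_j}(H_{\rm prop})\rangle\le4\langle\Pi_j\rangle+4Ne. \tag{15}$$

Also $\mathcal D_{A_j}(\Pi_j)=-\Pi_j$, and $\mathcal D_{A_j}(\Pi_k)=0$ for $k\ne j$. There are $N/6$ cells. Combining (13)–(15) gives

$$\langle\mathcal L_0(H_0)\rangle\le(-2Q+6N+198N^2)\,e-8\sum_j\langle\Pi_j\rangle\le-\tfrac12\langle H_0\rangle. \tag{16}$$

**Item 3 on the whole space.** Let $\Pi^\perp$ project onto the illegal subspace. All operators in $\mathcal L_0$ and $H_C$ commute with $\Pi^\perp$, and $H_{\rm leg}$ vanishes on legal strings. Thus (16) implies

$$2\mathcal L_0(H_C)+H_C\preceq b_1\Pi^\perp,\qquad b_1=\|2\mathcal L_0(H_C)+H_C\|\le\mathrm{poly}(R).$$

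Introduce one jump of norm one for each position and each violating pattern. For a violation at $s<R$, the jump sets register $s+1$ to $\rightarrow$ if register $s$ is $1$, and to $0$ otherwise. This removes the violation and can create a new one only at $s+1$. For a violation at $R$, the jump replaces the last $1$ by $\rightarrow$, which creates none.

Every such jump lowers $H_{\rm leg}$ by at least one. The sum $\mathcal L_1$ of their dissipators therefore satisfies $\mathcal L_1(H_{\rm leg})\preceq-\Pi^\perp$. There are at most $10R$ jumps, and all annihilate the legal subspace, so $\mathcal L_1(H_0)\preceq20Rb_0\Pi^\perp$. It follows that $\mathcal L_1(H_C)\preceq-\Pi^\perp$.

Finally, $\mathcal L=2\mathcal L_0+b_1\mathcal L_1$ satisfies $\mathcal L(H_C)\preceq-H_C$. Each of its terms acts on at most two adjacent cells, and its weight is polynomial in $R$. ∎
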